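\documentclass[conference,twocolumn,romanappendices]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,booktabs,cite}
\usepackage[T1]{fontenc}

\newtheorem{lemma}{Lemma}
\newtheorem{theorem}{Theorem}
\theoremstyle{definition}\newtheorem{definition}{Definition}
\theoremstyle{remark}\newtheorem{example}{Example}

\newcommand{\ZZ}{\mathbb{Z}}
\newcommand{\st}{{\ast}}

\begin{document}

\title{A Sharp Threshold for the Optimality of Tree-Decodable Codes on Binary and Large Odd Prime-Power Channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A tuple of channel alphabet sizes is above tree line if some source has a multichannel prefix code that is shorter than all of its tree-decodable codes.
Yin, Wong, Tahernia and Lai gave a sufficient condition for this in terms of multiplicative relations among the sizes, and left open whether a relaxation of it is necessary.
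We locate the tree line exactly for $s$ binary and $t$ $v$-ary channels, where $v\ge 29$ is an odd prime power: the tuple is above tree line if and only if $s\ge 3$ and $t\ge v+1$.
Hence no condition on multiplicative relations alone can be necessary and sufficient.
One direction follows from an exact Kraft-type theorem, which holds for any two alphabet sizes provided that one of them, $u$, occurs at most as often as the smallest prime power in the factorization of $u$.
The other direction is an explicit code on three binary and $\max\{v+1,30\}$ $v$-ary channels, for every odd $v\ge 3$.
\end{abstract}

\section{Introduction}

On a single channel, every prefix code has a decoding tree, the Kraft inequality \cite{kraft} tells which codeword lengths are possible, and the Huffman procedure \cite{huffman} finds the best of them.
Yao and Yeung \cite{yao} extended prefix codes to several parallel channels.
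In that setting the Kraft inequality is no longer sufficient, and a prefix code on three channels may have no decoding tree.

Insisting on a tree costs no compression when all alphabets have the same size \cite{yao}, or when there are only two channels \cite{mhuffman}.
For two channels, a packing algorithm also decides which lengths are possible \cite{packing}.
Yin, Wong, Tahernia and Lai \cite{source} showed that there can be a cost in general.
They call a tuple $Q$ of alphabet sizes \emph{above tree line} if, for some source, an optimal tree-decodable code is not an optimal prefix code.
They proved this whenever $Q$ is separable into three or more parts.
Separability is a condition on the multiplicative relations among the sizes, and it holds for instance for three distinct primes.
Their paper ends with the problem of showing that this condition, or a relaxation of it, is necessary.

In this work, we show that the tree line depends on how the \emph{number} of channels of a given size compares with that \emph{size}.
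For $s$ binary and $t$ $v$-ary channels, with $v\ge29$ an odd prime power, we prove that $Q$ is above tree line exactly when
\[
	s\ge 3\quad\text{and}\quad t\ge v+1 .
\]
Thus three binary channels with thirty $29$-ary channels are above tree line, while three binary channels with thirty $31$-ary channels are not.
These two tuples satisfy the same multiplicative relations, so no condition on such relations describes the tree line.

We first characterize the lengths of tree-decodable codes on two alphabet sizes by a rounded Kraft inequality, the \emph{staircase inequality}.
We show that prefix codes obey it too, as long as one of the sizes occurs in few channels.
The tool is the nested point sets of Faure \cite{faure} and Niederreiter \cite{niederreiter}, known in numerical integration as $(0,s)$-sequences.
In a prime power base $u$, these exist exactly for $s\le u$.
We then construct \emph{shuttle codes}, which violate the staircase inequality.
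For the sizes above, they exist as soon as the sequences cease to exist in both bases.
The construction contains the binary selvage core of \cite{yao,source} as a component.
Its use of spare dimensions to repair a tiling is in the spirit of Gruslys, Leader and Tan \cite{glt}.

\section{Preliminaries}

Write $\ZZ_q=\{0,\ldots,q-1\}$.
The empty string is $\epsilon$, and $0^k$ and $1^k$ are constant strings of length $k$.
Codes and sources are finite.
For $u=\prod p^{e_p}\ge2$, where the $p$ are distinct primes and $e_p\ge1$, let
\[
	\kappa(u)=\min_p p^{e_p}.
\]
Then $\kappa(u)\ge2$, and $\kappa(u)=u$ for a prime power.

\subsection{Multichannel Prefix Codes}

We follow the terminology of \cite{source}.
Let $Q=(q_i)_{i\in\ZZ_n}$ with $q_i\ge2$.
A $Q$-ary \emph{word} $\mathbf c$ consists of a string over $\ZZ_{q_i}$ for each channel $i$.
If these strings have lengths $\ell_i$, its \emph{descriptive length} is $|\mathbf c|=\sum_i\ell_i\ln q_i$.
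In a \emph{prefix code}, any two codewords carry different symbols at some position of some channel.

Each internal node of a \emph{decoding tree} names a channel and branches on the next symbol of that channel.
A code is \emph{tree decodable} if its codewords are the words read along the root-to-leaf paths of such a tree.
Such a code is a prefix code.
A code is \emph{optimal} in a class if it minimizes $\sum_jp_j|\mathbf c_j|$ for the given probabilities $p_j>0$.

\smallskip\noindent
\textbf{Entropy Bound} \cite{yao,packing}\textbf{:}
A prefix code satisfies $\sum_jp_j|\mathbf c_j|\ge-\sum_jp_j\ln p_j$, with equality exactly when $|\mathbf c_j|=-\ln p_j$ for all $j$.

\begin{definition}[Tree Line \cite{source}]
$Q$ is \emph{below tree line} if, on every source, an optimal $Q$-ary tree-decodable code is an optimal $Q$-ary prefix code.
Otherwise $Q$ is \emph{above tree line}.
\end{definition}

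\subsection{Blocks and Types}

We use the packing picture of \cite{packing}.
The \emph{block} of a word is the set of all tuples of infinite strings that extend it, and we identify a word with its block.
Its volume under the uniform measure is $e^{-|\mathbf c|}$.
A code is a prefix code if and only if its blocks are pairwise disjoint.

Let $Q(u,s;v,t)$ be the tuple with $s\ge1$ channels of size $u$ and $t\ge1$ channels of size $v$.
Its space of infinite strings is a product $X\times Y$, where $X$ belongs to the $u$-ary channels and $Y$ to the $v$-ary ones.
The \emph{order} of a block in $X$ or in $Y$ is its total number of symbols.
A codeword is a product $A\times B$, and its \emph{type} is the pair of orders of $A$ and $B$.
The \emph{profile} of a code is the multiset of its types.

A \emph{$k$-set} is a disjoint union of blocks of order $k$.
A block of order at most $k$ is a $k$-set, and so is the difference of two nested such blocks.
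Let $U\subseteq X$ be an $a$-set and $V\subseteq Y$ a $b$-set.
To \emph{place $U$ over $V$ with type $(a,b)$} is to add codewords of that type whose blocks partition $U\times V$.

\section{Codes on Two Alphabet Sizes}

\subsection{The Staircase Inequality}

Let $\lceil x\rceil_\beta$ be the least multiple of $v^{-\beta}$ that is at least $x$.

\begin{definition}[Staircase Inequality]
For a profile $\{(a_j,b_j)\}_j$, put $N=\max_j a_j$ and
\[
	\mu_k(\beta)=\sum_{j\colon a_j=k,\ b_j\le\beta}v^{-b_j}.
\]
A \emph{staircase} is a sequence of integers $\beta_0\ge\cdots\ge\beta_N\ge0$.
It determines $S_N=\mu_N(\beta_N)$ and
\begin{equation}\label{eq:stair}
	S_k=\mu_k(\beta_k)+\left\lceil S_{k+1}/u\right\rceil_{\beta_{k+1}},\qquad 0\le k<N.
\end{equation}
The profile satisfies the \emph{staircase inequality} if $S_0\le1$ for every staircase.
\end{definition}

Note that $S_k$ is a multiple of $v^{-\beta_k}$.
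Without the rounding, $S_0$ would be the Kraft sum of the types that lie under the staircase.

\begin{example}
The profile $\{(1,0),(0,1)\}$ satisfies the Kraft inequality.
The staircase $(\beta_0,\beta_1)=(1,0)$ gives $S_1=1$ and $S_0=1/v+1$, so the staircase inequality fails.
Indeed, two words of these types share no channel and cannot be prefix-free.
\end{example}

\begin{theorem}\label{thm:kraft}
Let $u,v\ge2$, $1\le s\le\kappa(u)$ and $t\ge1$.
The following are equivalent for a profile.
\begin{enumerate}
	\item It is the profile of a $Q(u,s;v,t)$-ary prefix code.
	\item It satisfies the staircase inequality.
	\item It is the profile of a tree-decodable code on one $u$-ary and one $v$-ary channel.
\end{enumerate}
\end{theorem}

The proof uses sets of $u^k$ points of $X$ that meet every block of order $k$ exactly once.
Each such set splits into $u$ sets of the same kind for $k-1$.
Passing repeatedly to the most heavily loaded part produces the roundings in \eqref{eq:stair}.

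\subsection{Tuples Below Tree Line}

Theorem~\ref{thm:kraft} replaces a prefix code by a tree-decodable code without changing any descriptive length.
This extends to channels whose sizes are products of the two given sizes.

\begin{theorem}\label{thm:below}
Let $u\ne v$ be entries of $Q$, and suppose that $q_i=u^{\alpha_i}v^{\alpha_i'}$ for all $i$, with non-negative integer exponents.
If at most $\kappa(u)$ of the $\alpha_i$ are positive, then $Q$ is below tree line.
\end{theorem}

\begin{example}
Two binary channels with any number of ternary channels are below tree line, and so are three ternary channels with any number of binary ones.
The theorem also covers $(6,3,2)$, which is discussed in \cite{source}.
Splitting the $6$-ary channel there leaves two channels of each size.
\end{example}

\section{Main Result}

We now show that the bound on the number of channels in Theorem~\ref{thm:below} is sharp when one size is $2$ and the other is a large odd prime power.
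In the next two subsections, $u=2$, $s=3$, $v\ge3$ is odd, and
\begin{gather*}
	t=\max\{v+1,30\},\quad m=\frac{v+1}{2},\quad a=\binom{v+1}{2}+3,\\
	L=t(t-1),\quad b_0=(t-1)L,\quad b=tL-t+1.
\end{gather*}
Our code has five types:
\begin{equation}\label{eq:types}
\begin{gathered}
	(3a+3,0),\quad(a+1,b_0),\quad(a,b),\\
	(a-1,b+1),\quad(m+2,tL).
\end{gathered}
\end{equation}
A tree loses volume to rounding between every two consecutive types.
The code pays the first, second and fourth of these losses in full, but only a fraction $1/v$ of the third.

\subsection{Dominoes on Three Binary Channels}

Let $x^*\in X$ be the point whose symbols are all $1$, and put
\[
	A^*=(1^a,\epsilon,\epsilon),\qquad g=(1^a,\epsilon,0).
\]
A list of subsets of $X$ is \emph{$k$-full} if they are pairwise disjoint, avoid $x^*$, and have total volume $1-2^{-k}$.

For a block $R$ and $w\in\{0,1,\st\}^3$, let $R[w]$ be obtained by appending $w_i$ on channel $i$, where $\st$ appends nothing.

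\begin{definition}[Dominoes]
A \emph{cube} is a block $R=(1^{p_0},1^{p_1},1^{p_2})$ of order $a-2$ with $p_2\ge1$.
A \emph{domino} of $R$ is a block $R[w]$ where $w$ has exactly one $\st$ and at least one $0$.
Two dominoes are \emph{adjacent} if they are intersecting, possibly equal, dominoes of one cube.
A \emph{split pair} is the union of two of $R[011]$, $R[101]$ and $R[110]$ for a cube $R$.
\end{definition}

\begin{lemma}\label{lem:domino}
\leavevmode
\begin{enumerate}
	\item Any two dominoes are joined by at most $3(a-2)$ steps between adjacent dominoes.
	\item For adjacent dominoes $f,f'$, there are an $a$-set $U$ and a set $D$, either empty or a split pair, such that $(f,U,D)$ and $(f',U,D)$ are $a$-full.
	\item For a split pair $D$, there are $(a+1)$-sets $E_0,E_1,E_2$ and an $a$-set $E_3$ such that $(g,D,E_0)$, $(g,E_0,E_1)$, $(g,E_1,E_2)$ and $(g,E_2,E_3)$ are $(a+1)$-full.
\end{enumerate}
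\end{lemma}

The lemma will let us exchange any domino for any other through a chain of full lists, and thus with no additional waste.
The selvage core appears in the list $(g,E_1,E_2)$.

\subsection{Shuttle Code}\label{sec:shuttle}

The idea is as follows.
Over a small block of $Y$, we leave one domino $e$ vacant.
Each of $v+1$ channels fills one domino there whenever its last symbol is $0$.
On average they fill $1+1/v$ dominoes, which is slightly more than we left.
When two of them act at once, a further vacancy, called a pocket, is opened.
Each channel must therefore deliver a domino that depends on the other channels, and Lemma~\ref{lem:domino} makes this possible.

\smallskip\noindent\textbf{Columns.}
A \emph{column} is a block $y=(y_i)_{i\in\ZZ_t}$ of $Y$ with $L$ symbols on every channel.
A string of length $L$ is \emph{inner} if its first $L-1$ symbols are $0$.
It is \emph{outer} if one of its first $(t-1)^2$ symbols is not $0$.
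The remaining strings are \emph{middle}.
Let $K$ be the union of the columns with all coordinates inner, and $W$ the union of those with no outer coordinate.
These are blocks of orders $b-1$ and $b_0$ respectively.

Channel indices are taken modulo $t$, and $h=t/2$.
The $v+1$ channels in
\[
	I=\{0,\ldots,m-1\}\cup\{h,\ldots,h+m-1\}
\]
are \emph{active}.
Each $i\in I$ assigns roles to all the channels.
It \emph{watches} $i+1,\ldots,i+h$.
Its \emph{exit} channel is $i+h+1$.
Its \emph{reserve} channels are $i+h+2$ and $i+h+3$.
The other $d=h-3$ channels, which include $i-1$ and $i$, are its \emph{route} channels.
The members of an \emph{opposite} pair $\{i,i+h\}$ watch each other.
In every other pair of active channels, exactly one member watches the other.

\smallskip\noindent\textbf{Pockets.}
Put
\[
	e=(1^m0,\,0,\,1^{a-2-m}),\qquad A^\circ=(1^{m+1}0,\,\epsilon,\,\epsilon).
\]
We assign blocks of order $a-1$, the \emph{pockets}, to the pairs of active channels.
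\begin{itemize}
	\item The $k$-th opposite pair, $k\in\ZZ_m$, gets $(1^k0,\epsilon,1^{a-2-k})$. This pocket consists of the two dominoes $(1^k0,c,1^{a-2-k})$, $c\in\ZZ_2$. Each member of the pair \emph{owns} one of them.
	\item The $k$-th of the other pairs, $k\in\ZZ_{a-m-3}$, gets $(1^{m+1}0,1^k0,1^{a-m-4-k})$. This pocket contains the domino $(1^{m+1}0,1^k0,1^{a-m-3-k})$, which is owned by the watching member.
	\item The rest of $A^\circ$ is divided into further pockets, which are assigned to any one pair.
\end{itemize}
The pockets, $e$ and $A^*$ are pairwise disjoint.
The number of pockets is
\begin{equation}\label{eq:pi}
	\pi=m+2^{a-m-3}.
\end{equation}
A pocket of the pair $\{i,j\}$ is \emph{open} in a column $y$ if $y_i=y_j=0^L$.

\smallskip\noindent\textbf{Targets.}
Let $i\in I$, and let $\omega$ assign inner values to the channels that $i$ watches.
We define a domino, the \emph{target} of $(i,\omega)$.
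If $\omega_{i+h}=0^L$, take $j=i+h$.
Otherwise take the first watched active channel $j$ with $\omega_j=0^L$.
The target is the domino that $i$ owns for the pair $\{i,j\}$.
If there is no such $j$, the target is $e$.

\smallskip\noindent\textbf{Tracks.}
The \emph{track} of $i$ consists of the columns whose exit coordinate is middle, whose route coordinates are not outer, and whose other coordinates are inner.
On each route channel, divide the non-outer values into a $0$-part and a $1$-part.
The $0$-part is $\{0^L\}$ on channel $i$, and is the set of inner values on the other route channels.
For fixed watched values $\omega$, this divides the track into sets indexed by $\{0,1\}^d$.
List them in Gray code order as
\[
	V_1,\ldots,V_{2M},\qquad M=2^{d-1},
\]
from the zero vector to the unit vector of channel $i-1$.
Consecutive sets differ on exactly one route channel.

We have $M=2^{t/2-4}\ge3\binom t2+3\ge3(a-2)$.
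The first inequality reads $2048\ge1308$ at $t=30$, and follows for larger even $t$ by induction.
By Lemma~\ref{lem:domino}, we can choose dominoes $f_0,\ldots,f_M$, consecutive ones adjacent, such that $f_0$ is the target of $(i,\omega)$ and $f_M=e$.
Let $U_k,D_k$ be the sets that the lemma gives for $f_{k-1},f_k$.

Suppose $D_k\ne\emptyset$, and let $c$ be the channel on which $V_{2k-1}$ and $V_{2k}$ differ.
Form a \emph{patch} from $V_{2k}$ by replacing the range of coordinate $c$ with all outer values, and letting the two reserve coordinates be arbitrary.
Divide it into $\Pi_0,\Pi_1,\Pi_2,\Pi_3$ according as both, only the second, neither, or only the first of the reserve coordinates are inner.

\begin{definition}[Shuttle Code]\label{def:shuttle}
Make the following placements, with type $(a,b)$ unless another type is named.
\begin{enumerate}
	\item Place $g$ over $Y\setminus W$ with type $(a+1,b_0)$. Place $X\setminus A^*$ over all columns outside $K$, the tracks and the patches.
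	\item Over $K$, place the complement of the union of $A^*$, $e$ and the pockets. Place each pocket over the columns of $K$ in which it is not open, with type $(a-1,b+1)$.
	\item For each $(i,\omega)$, place $f_0$ over the union of $V_1$ and the columns of $K$ that have $y_i=0^L$ and watched values $\omega$. Place $f_k$ over $V_{2k}\cup V_{2k+1}$ for $1\le k<M$, and $U_k$ over $V_{2k-1}\cup V_{2k}$ for $1\le k\le M$.
	\item For each $i\in I$, place $e$ over the union of the sets $V_{2M}$ for all $\omega$.
	\item For each $(i,\omega,k)$ with $D_k\ne\emptyset$, take $E_0,\ldots,E_3$ from Lemma~\ref{lem:domino}. With type $(a+1,b_0)$, place $D_k$ over $V_{2k-1}\cup V_{2k}\cup\Pi_0$, and $E_r$ over $\Pi_r\cup\Pi_{r+1}$ for $r=0,1,2$. With type $(a,b)$, place $E_3$ over $\Pi_3$.
	\item Add the two codewords $(1^{a+1},1^{a+1},1^{a+1})\times Y$ and $A^\circ\times(0^L,\ldots,0^L)$.
\end{enumerate}
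The resulting $Q(2,3;v,t)$-ary code is the \emph{shuttle code}.
\end{definition}

\begin{lemma}\label{lem:shuttle}
The shuttle code is a well-defined prefix code.
If it has $n_1,n_2,n_3$ codewords of types $(a+1,b_0)$, $(a,b)$, $(a-1,b+1)$ respectively, then
\begin{equation}\label{eq:volume}
	\frac{1+(n_1+1)v^{-b_0}}{2^{a+1}}+\frac{n_2-1}{2^{a}v^{b}}+\frac{n_3+\pi}{2^{a-1}v^{b+1}}=1.
\end{equation}
\end{lemma}

\subsection{Necessary and Sufficient Condition}

Since $v$ is odd, \eqref{eq:volume} determines the parities that govern the roundings in \eqref{eq:stair}.
These show that the shuttle code violates the staircase inequality.
From here on, $s$ and $t$ are again arbitrary positive integers.

\begin{theorem}\label{thm:above}
Let $v\ge3$ be odd, $s\ge3$ and $t\ge\max\{v+1,30\}$.
There is a source on which some $Q(2,s;v,t)$-ary prefix code achieves the entropy and no $Q(2,s;v,t)$-ary tree-decodable code does.
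In particular, $Q(2,s;v,t)$ is above tree line.
\end{theorem}

\begin{theorem}\label{thm:main}
Let $v\ge29$ be an odd prime power.
Then $Q(2,s;v,t)$ is above tree line if and only if $s\ge3$ and $t\ge v+1$.
\end{theorem}

\begin{IEEEproof}
If $s\le2=\kappa(2)$, apply Theorem~\ref{thm:below} with $u=2$.
If $t\le v=\kappa(v)$, apply it with the two sizes exchanged.
In the remaining case, Theorem~\ref{thm:above} applies because $v+1\ge30$.
\end{IEEEproof}

\begin{example}
$Q(2,3;29,30)$ is above tree line and $Q(2,3;31,30)$ is below it.
The equation $\prod_iq_i^{x_i}=1$ has the same integer solutions for both tuples.
Separability depends only on these solutions.
So neither separability nor any other condition on these solutions is equivalent to being above tree line.
\end{example}

\section{Concluding Remarks}

We determined the tree line for binary channels combined with channels of one odd prime power size $v\ge29$.
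Decoding trees are optimal there exactly when a Faure--Niederreiter sequence exists for at least one of the two groups of channels.

For odd prime powers $v\le27$, our theorems leave undecided the range $s\ge3$, $v+1\le t\le29$.
The constant $30$ comes from the room needed for the tracks and has not been optimized.
For two sizes $u,v\ge3$, Theorem~\ref{thm:below} still applies, but we have no matching construction because Lemma~\ref{lem:domino} is specific to binary channels.
Finally, shuttle codes are very large.
It would be interesting to know how small a source can separate trees from prefix codes on two alphabet sizes.

\appendices

\section{Proof of Theorem~\ref{thm:kraft}}

\begin{IEEEproof}
Clearly 3) implies 1), by leaving the other channels unused.

\emph{1) implies 2).}
We first recall the point sets of \cite{faure,niederreiter}.
Identify the $u$-ary alphabet with the ring $\Lambda=\prod_p\mathbb F_{p^{e_p}}$.
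Since $s\le\kappa(u)$, there are $\gamma_0,\ldots,\gamma_{s-1}\in\Lambda$ whose pairwise differences are units.
For a polynomial $f\in\Lambda[\xi]$, let $x(f)\in X$ carry on channel $i$ the coefficients of $f$ in increasing powers of $\xi-\gamma_i$, followed by zeros.
A \emph{$k$-coset} is a coset of the group of polynomials of degree less than $k$.
Each $(k+1)$-coset is the disjoint union of $u$ $k$-cosets, and a $0$-coset is a single polynomial.

Let $A\subseteq X$ be a block of order $k$ with $\ell_i$ symbols on channel $i$.
The condition $x(f)\in A$ prescribes $f$ modulo each $(\xi-\gamma_i)^{\ell_i}$.
These polynomials generate pairwise comaximal ideals.
By the Chinese remainder theorem, the condition prescribes $f$ modulo a monic polynomial of degree $k$.
Hence exactly one member of each $k$-coset satisfies it.

Now let $A_j\times B_j$ be the blocks of a prefix code with the given profile, and fix a staircase.
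Define
\[
	\phi_k(f)=\sum_{\substack{j\colon a_j\ge k,\ b_j\le\beta_{a_j},\\ x(f)\in A_j}}v^{-b_j}.
\]
Since the staircase is non-increasing, $\phi_k(f)$ is a multiple of $v^{-\beta_k}$.
We claim that for each $k\le N$, some $k$-coset $O$ has $\sum_{f\in O}\phi_k(f)\ge S_k$.

For $k=N$, every $N$-coset has sum $\mu_N(\beta_N)$.
Suppose a $(k+1)$-coset satisfies the claim.
On one of its $u$ $k$-cosets, say $O$, the sum of $\phi_{k+1}$ is at least $S_{k+1}/u$.
This sum is a multiple of $v^{-\beta_{k+1}}$, so it is at least $\lceil S_{k+1}/u\rceil_{\beta_{k+1}}$.
Each $A_j$ of order $k$ is met exactly once by $O$, so the sum of $\phi_k-\phi_{k+1}$ over $O$ is $\mu_k(\beta_k)$.
The claim follows.

At $k=0$ we obtain a polynomial $f$ with $\phi_0(f)\ge S_0$.
The blocks $B_j$ with $x(f)\in A_j$ are pairwise disjoint and have volumes $v^{-b_j}$.
Therefore $S_0\le1$.

\emph{2) implies 3).}
Let $\beta$ range from $0$ to $\max_jb_j$.
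Put $J_N=0$ and define, for decreasing $k$,
\begin{align*}
	F_k(\beta)&=\mu_k(\beta)+J_k(\beta),\\
	J_{k-1}(\beta)&=\max_{0\le\beta'\le\beta}\lceil F_k(\beta')/u\rceil_{\beta'}.
\end{align*}
By induction, $F_k(\beta)$ is the largest value of $S_k$ over the staircases with $\beta_k=\beta$.
Consequently
\begin{equation}\label{eq:capacity}
	F_0(\beta)\le1,\qquad F_k(\beta)\le uJ_{k-1}(\beta)\quad(k\ge1).
\end{equation}

The function $J_k$ is non-decreasing, and $J_k(\beta)$ is a multiple of $v^{-\beta}$.
With $J_k(-1)=0$, the number $v^\beta(J_k(\beta)-J_k(\beta-1))$ is thus a non-negative integer.
Create that many \emph{junctions} of type $(k,\beta)$.
They will be the $u$-ary nodes of the tree.
The \emph{items} of level $k$ are the junctions and required codewords whose type has first entry $k$.
Weight a type $(k,\beta')$ by $v^{-\beta'}$.
Then the items of level $k$ with second entry at most $\beta$ have total weight $F_k(\beta)$.

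We build the tree level by level.
The \emph{slots} of level $k$ are the root if $k=0$, and the children of the junctions of level $k-1$ otherwise.
Let $G_k(\beta)$ be the total weight of the slots with second entry at most $\beta$.
Then $G_0=1$ and $G_k=uJ_{k-1}$.

For $\beta=0,1,\ldots$, the available nodes of type $(k,\beta)$ are the slots of that type and the $v$-ary children of the nodes of type $(k,\beta-1)$ that were left unused.
Assign the items of type $(k,\beta)$ to distinct available nodes.
By induction on $\beta$, the number of available nodes minus the number of these items is $v^\beta(G_k(\beta)-F_k(\beta))$.
This is non-negative by \eqref{eq:capacity}, so every item receives a node.
Deleting the branches that contain no codeword gives the required decoding tree.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:below}}

\begin{IEEEproof}
Identify a $q_i$-ary symbol with $\alpha_i$ $u$-ary symbols and $\alpha_i'$ $v$-ary symbols.
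Replace channel $i$ by a $u$-ary channel if $\alpha_i>0$, and by a $v$-ary channel if $\alpha_i'>0$, using both when both are positive.
Two words that differ at a position of channel $i$ then differ at a position of one of its replacements.
So a $Q$-ary prefix code becomes a $Q(u,s;v,t)$-ary prefix code with $s\le\kappa(u)$ and the same descriptive lengths.

Theorem~\ref{thm:kraft} gives a tree-decodable code with these descriptive lengths on one $u$-ary and one $v$-ary channel.
Both channels are available in $Q$.
Applying this to an optimal prefix code proves the theorem.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:domino}}

\begin{IEEEproof}
Regard the blocks $R[w]$, $w\in\{0,1\}^3$, as the vertices of a three-dimensional cube.
The dominoes of $R$ are the edges that avoid $111$.

1) Every domino of $R$ contains a vertex with exactly one $1$, and so is adjacent to a domino through $000$.
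The dominoes through $000$ are mutually adjacent.
Hence three steps join any two dominoes of $R$.

Suppose that a cube $R'$ arises from $R$ by increasing $p_i$ and decreasing $p_j$ by one, and let $k$ be the third channel.
Appending $1$ on channel $i$ and $0$ on channel $k$ to $R$ gives the same block as appending $1$ on channel $j$ and $0$ on channel $k$ to $R'$.
So $R$ and $R'$ share a domino.
Any two cubes are joined by at most $a-3$ such changes.
The path visits at most $a-2$ cubes and needs at most three steps in each.

2) If $f=f'$, use the sets for $f$ and any other domino adjacent to it.
Otherwise $f\cup f'$ is a path of three vertices in a cube $R$.
Up to permuting coordinates, there are four cases.
The table partitions the four vertices that are neither on the path nor equal to $111$.
\begin{center}
\begin{tabular}{ccc}
	\toprule
	Path & Dominoes & Split pair\\ \midrule
	$001,011,010$ & $\st00$ & $101,110$\\
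	$011,001,101$ & $\st00,\ \st10$ & none\\
	$011,001,000$ & $\st10,\ 10\st$ & none\\
	$001,000,010$ & $10\st$ & $011,110$\\
	\bottomrule
\end{tabular}
\end{center}
Let $U$ be the union of $X\setminus R$ and the listed dominoes, and let $D$ be the listed split pair, if any.
Each of $(f,U,D)$ and $(f',U,D)$ misses exactly two vertices, one of which is $111$.
So both lists are $a$-full.

3) Up to permuting the positions inside the brackets, $D=R[110]\cup R[101]$.
Let $R'=R[1\st\st]$, which has order $a-1$.
Then $D=R'[\st10]\cup R'[\st01]$.
The blocks $R'$ and $g$ differ in the first symbol of the last channel, because $p_2\ge1$.
Hence $H=X\setminus(R'\cup g)$ is an $(a+1)$-set.
Put
\begin{align*}
	E_0&=H\cup R'[\st00], & E_1&=R'[01\st]\cup R'[\st01],\\
	E_2&=H\cup R'[1\st0], & E_3&=R'[0\st\st].
\end{align*}
Each of the four lists covers $X\setminus R'$ once, and covers once each of the blocks $R'[w]$, $w\in\{0,1\}^3$, except two.
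One exception is $w=111$.
The other is $011$, $110$, $000$ and $101$ respectively.
These blocks have volume $2^{-(a+2)}$, so the lists are $(a+1)$-full.
\end{IEEEproof}

\section{Proof of Lemma~\ref{lem:shuttle}}

\begin{IEEEproof}
\emph{The regions are disjoint.}
Tracks lie in $W\setminus K$, and patches lie outside $W$.
In the track and the patches of $i$, the exit coordinate is middle and the watched coordinates are inner.
For distinct $i,i'\in I$, we may assume that $(i-i')\bmod t\ge h$.
Then $i'$ watches the exit channel $i+h+1$ of $i$, so the regions of $i$ and $i'$ are disjoint.

Regions with the same $i$ and different $\omega$ differ on a watched channel.
Consider two patches with the same $(i,\omega)$.
If their channels $c$ differ, one has an outer coordinate where the other does not.
Otherwise they come from distinct parallel edges of $\{0,1\}^d$, and so lie in different parts of another route channel.

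\emph{The placements are possible.}
Varying one coordinate of a column freely gives a \emph{long line}, which is a block of order $b_0$.
Varying only its last $t-1$ symbols gives a \emph{short line}, which is a block of order $b$.
The non-outer values of a coordinate are those of one short line, and the outer values are those of a disjoint union of short lines.

A set that depends only on the first $L-1$ symbols of each channel is a $(b-1)$-set.
This applies to $K$, to the tracks, and to the rest of $W$.
Call two columns \emph{alike} if on each channel they are both outer, both middle, or equal.
The set $W$ and each patch are unions of classes of this relation.
A class outside $W$ has an outer coordinate, so it is a disjoint union of short lines.
Thus the second placement of step 1 is over a $b$-set.
The first is over a $b_0$-set, as $W$ is a block of order $b_0$.

For step 2, note that $X\setminus A^*$ is partitioned by the blocks $(1^k0,\epsilon,\epsilon)$, $k\in\ZZ_a$.
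Each of them contains at most one of $e$, $A^\circ$ and the pockets of opposite pairs.
So the set placed over $K$ is an $a$-set.
The same argument on the second binary channel shows that the rest of $A^\circ$ can be divided into pockets.
Whether a pocket is open depends on two more symbols within $K$, so each pocket is placed over a $(b+1)$-set.

In step 3, $f_0$ is placed over short lines along the exit channel, and the other sets over short lines along route channels.
In step 4, the union consists of the columns with middle exit coordinate, middle coordinate $i-1$, $y_i=0^L$, and all other coordinates inner.
It depends on a last symbol only on channel $i$, so it is a $b$-set.

In step 5, $V_{2k-1}\cup V_{2k}\cup\Pi_0$ consists of long lines along $c$.
Each $\Pi_r\cup\Pi_{r+1}$ consists of long lines along a reserve channel, and $\Pi_3$ consists of short lines along $c$.

\emph{The blocks are disjoint.}
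It suffices to check the subsets of $X$ that lie over each column.
For steps 1--5 they are as follows.
\begin{itemize}
	\item Outside $W$ and the patches, they are $g$ and $X\setminus A^*$. This list is $(a+1)$-full.
	\item In a patch, they form one of the four $(a+1)$-full lists of Lemma~\ref{lem:domino}.
	\item In $W$, outside $K$ and the tracks, there is only $X\setminus A^*$, which is $a$-full.
	\item In $V_{2k-1}$ and $V_{2k}$, they are $(f_{k-1},U_k,D_k)$ and $(f_k,U_k,D_k)$ respectively. Both lists are $a$-full.
	\item In a column $y$ of $K$, step 2 leaves exactly $A^*$, $e$ and the open pockets vacant. Step 3 adds one target for each $i\in I$ with $y_i=0^L$.
\end{itemize}
In the last case, a target other than $e$ lies in an open pocket and is owned by $i$.
Dominoes with different owners are disjoint.
Two of these channels cannot both have target $e$, since one of them watches the other.
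So the targets are pairwise disjoint and lie in the vacant space.

All these sets are unions of blocks of order at most $a+1$ that avoid $x^*$, and so is $A^\circ$.
They are therefore disjoint from $(1^{a+1},1^{a+1},1^{a+1})$.
In the column $(0^L,\ldots,0^L)$, every pocket is open and every target lies in the pocket of an opposite pair.
Hence $A^\circ$ is vacant there.
Thus step 6 keeps the blocks disjoint.

\emph{The volume.}
We compute the volume left uncovered by steps 1--5.
Over a column outside $W$, the uncovered part of $X$ has volume $2^{-(a+1)}$.
Over a column of $W\setminus K$, it has volume $2^{-a}$.
In a uniformly random column of $K$, the events $y_i=0^L$ are independent and have probability $1/v$.
So the average uncovered volume there is
\[
	2^{-a}\left(2+\frac{2\pi}{v^2}-\frac{v+1}{v}\right)
	=2^{-a}\left(1-\frac1v+\frac{2\pi}{v^2}\right).
\]
Since $W$ and $K$ have volumes $v^{-b_0}$ and $v^{-(b-1)}$, the total uncovered volume is
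\[
	\frac{1+v^{-b_0}}{2^{a+1}}-\frac1{2^av^b}+\frac{\pi}{2^{a-1}v^{b+1}}.
\]
Adding the volumes of the codewords of steps 1--5 gives \eqref{eq:volume}.
\end{IEEEproof}

\section{Proof of Theorem~\ref{thm:above}}

\begin{IEEEproof}
Take the shuttle code, with the parameters of Section~\ref{sec:shuttle}, and leave any additional channels unused.
Its types are those in \eqref{eq:types}, and the first and last occur once each.
Write $(m+2,b_1)$ for the last type, and consider the staircase
\[
	\beta_k=\begin{cases}
		0 & \text{if }k>a+1,\\
		b_0 & \text{if }k=a+1,\\
		b & \text{if }k=a,\\
		b+1 & \text{if }m+2<k<a,\\
		b_1 & \text{if }k\le m+2.
	\end{cases}
\]
We have $S_k=1$ for $k>a+1$, and $S_{a+1}=1+n_1v^{-b_0}$.

Multiply \eqref{eq:volume} by $2^{a+1}v^{b+1}$ and reduce modulo $2$.
As $v$ is odd, the integer $v^{b_0}S_{a+1}$ is odd.
Hence
\[
	S_a=\tfrac12\left(S_{a+1}+v^{-b_0}\right)+n_2v^{-b},
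\]
and \eqref{eq:volume} becomes
\begin{equation}\label{eq:volume2}
	S_a-v^{-b}+2(n_3+\pi)v^{-(b+1)}=2^a.
\end{equation}
In the same way, \eqref{eq:volume2} shows that the integer $v^bS_a$ is odd.
Therefore
\begin{align*}
	S_{a-1}&=\tfrac12\left(S_a+v^{-b}\right)+n_3v^{-(b+1)}\\
	&=2^{a-1}-(\pi-v)v^{-(b+1)}.
\end{align*}
Since $m<v$, \eqref{eq:pi} gives $\pi-v<2^{a-m-3}$.
We always have $S_k\ge S_{k+1}/2$, so
\[
	\frac{S_{m+3}}2\ge\frac{S_{a-1}}{2^{a-m-3}}>2^{m+2}-v^{-(b+1)}.
\]
Rounding the left side up to a multiple of $v^{-(b+1)}$ gives at least $2^{m+2}$.
The codeword of type $(m+2,b_1)$ then makes $S_{m+2}>2^{m+2}$, and so $S_0>1$.
The profile of the shuttle code thus violates the staircase inequality.

Extend the shuttle code to a prefix code $\{\mathbf c_j\}$ of total volume $1$, by filling the uncovered space with sufficiently long words.
Let $p_j=e^{-|\mathbf c_j|}$.
The extended code achieves the entropy on this source.

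Suppose that a tree-decodable code achieves it too, possibly using all $s+t$ channels.
By the entropy bound, it has the same descriptive lengths.
Since $v$ is odd, a number $2^{a_j}v^{b_j}$ determines the pair $(a_j,b_j)$, so the two codes have the same profile.
In the decoding tree, reassign all binary nodes to one binary channel and all $v$-ary nodes to one $v$-ary channel.
Keep only the leaves that correspond to the shuttle code.
The result is a $Q(2,1;v,1)$-ary prefix code with the profile of the shuttle code, which contradicts Theorem~\ref{thm:kraft}.
\end{IEEEproof}

\end{document}
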